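# Componentwise Accurate Propagation on Signed Directed Graphs in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Label propagation and opinion dynamics on signed networks lead to linear systems $x=b+Px$ whose coordinates can be exponentially small. An additive error bound then says nothing about the predicted signs. We give a randomized solver, SplitTreeSolve, for every *walk-summable* system, meaning that $P$ is real and $\rho(|P|)\le1$. The matrix may be nonsymmetric and arbitrarily signed, and no scaling to diagonal dominance has to be supplied. The output is the exact solution of a system in which each entry of $P$ and $b$ has changed by a relative amount of at most $\epsilon$. For an input of size $m$ with $\|P\|_\infty\le\Lambda$, the solver takes $m\operatorname{polylog}(m\log\Lambda/\epsilon)$ operations in exact real arithmetic. No condition number enters this bound. In particular, every real H-matrix system has a componentwise backward stable solution in nearly linear time. Within the same bound, we approximate the spectral radius of any nonnegative matrix with nonzero entries in $[1/\Lambda,\Lambda]$ to a factor $1+\epsilon$.

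## 1 Introduction

Networks of trust and distrust are modeled by signed graphs. Semi-supervised learning and the leader-follower DeGroot model on such graphs both reduce to applying the label propagation operator $Q$ to a vector $y$ of labels. Sun and Zhang [16] expressed $Q$ through spanning forests with negative cycles and estimated its entries to additive error.

The applications, however, use the *sign* of $(Qy)_i$. It is the predicted class of node $i$, and the leader-selection objective of [16] counts the followers for which it is positive. Negative cycles make these numbers small. For example, attach a negative triangle to every node of a path with one labeled end. The predictions then decay geometrically along the path, and an inverse-polynomial additive error determines only $O(\log n)$ of their signs. Each coordinate has to be computed on its own scale.

We study this problem for all systems $x=b+Px$ with $\rho(|P|)\le1$. This is the closure of the class in which the expansion of $x$ into signed walks converges absolutely. Fast solvers for subclasses [15, 5, 1] control a norm of the error. Their running times depend on the logarithms of the precision and, in [1], of a condition number, and both logarithms can be of order $n$ here. To our knowledge, the strongest entrywise result is the almost-linear time algorithm of Farfan, Ghadiri and Yang [6]. It requires symmetry, diagonal dominance, and nonnegative $P$ and $b$. We remove all three requirements. Our contributions are the following, with all running times counted in exact arithmetic operations of randomized algorithms.

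- We prove a decay theorem for subsystems (Theorem 4.3). Deleting nodes from a signed graph can destroy cancellations and so increase influence. We show that, in a strictly diagonally dominant system of moderate componentwise condition number, this slows the decay of influence by at most a logarithmic factor.
- We compute a diagonal scaling that makes any walk-summable matrix almost diagonally dominant, in nearly linear time and with no dependence on a condition number (Theorem 4.8). This also gives the spectral radius of a nonnegative matrix (Corollary 5.2).
- We solve every walk-summable system to componentwise backward error $\epsilon$ in $m\operatorname{polylog}(m\log\Lambda/\epsilon)$ operations (Theorem 4.9). For label propagation, an additional polylogarithmic factor in the absorption time gives all the signs for a graph with almost the same weights. For undirected graphs with slightly random weights, it gives all the signs for the input graph itself (Theorem 5.3).

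## 2 Related Work

Three lines of research are relevant, and we use ideas from each.

**Normwise solvers.** Nearly linear time solvers are known for symmetric diagonally dominant systems [15] and for directed Laplacians [5]. Ahmadinejad, Jambulapati, Saberi and Sidford [1] extended them to M-matrices, M-matrix scaling and Perron vectors; see [11] for a recent parallel scaling algorithm. The bounds in [1] are polylogarithmic in the norm of the inverse, or in the ratio of the extreme entries of the Perron vectors. That ratio can be $2^{\Omega(n)}$ even for an unweighted digraph. For general systems, Kelner [10] obtains $\widetilde O(mn\log(\kappa/\epsilon))$ bit operations.

**Componentwise accuracy.** Componentwise backward errors and condition numbers go back to Oettli and Prager [13] and Skeel [14]. Cheung and Cucker [4] bounded these condition numbers under random perturbation, and Lemma 4.2 adapts their approach. For symmetric diagonally dominant M-matrices and nonnegative right-hand sides, with polynomially bounded integer entries, entrywise approximation takes $\widetilde O(m\sqrt n)$ bit operations by [7] and $m2^{O(\sqrt{\log n})}$ by [6]. From these papers we take the plan of recovering coordinates in decreasing order of magnitude, guided by a decomposition in which distance is measured by entries of the inverse. Their analysis uses the fact that deleting nodes decreases these entries, which is false for signed matrices.

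**Decompositions of directed graphs.** Our decomposition uses the sampled classification into light and heavy nodes of Bernstein, Nanongkai and Wulff-Nilsen [3]. As in [2], it accesses distances only through a few global queries. Its overlapping parts, and the recursion behind Theorem 4.8, follow the path covers of Haeupler, Jiang and Saranurak [9], with sums over all walks in place of shortest paths. Solving on two overlapping parts in succession is the multiplicative Schwarz method [17].

## 3 Preliminaries

This section fixes the setting and states the one algorithmic result that we import. General notation is collected in Appendix A.

### 3.1 Graph and Matrix Definitions

A real $n\times n$ matrix $P$ defines a signed digraph on $V=\{1,\dots,n\}$, with an arc $(i,j)$ whenever $P_{ij}\ne0$. Its *size* $m$ is $n$ plus the number of nonzero entries. The *volume* of node $i$ is one plus half the total number of nonzero entries in row $i$ and in column $i$. Thus $\operatorname{vol}(V)=m$, and $P_{S,S}$ has size at most $\operatorname{vol}(S)$.

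Put $A=I-P$. When $\rho(|P|)<1$, let $G^S$ be the inverse of $A_{S,S}$ padded with zeros, and let $G=G^V$.

As in [5], arithmetic on real numbers is exact. Arithmetic operations, comparisons, square roots and uniform random numbers have unit cost. Each randomized routine receives a failure probability $p\in(0,1/2)$, and we write
$$\widetilde O_N(m)=m\operatorname{polylog}(mN/p).$$
A routine divides its failure probability among its subroutine calls and is stopped if it exceeds its time bound. The proofs assume that all calls succeed.

**Lemma 3.1 (Normwise solver [1, 5]).** *Suppose that $\rho(|P|)<1$ and $\|(I-|P|)^{-1}\|_\infty\le K$, with $K$ given. For any $c$ and $\theta\in(0,1)$, a vector $y$ with $\|c-Ay\|_\infty\le\theta\|c\|_\infty$ can be computed in $\widetilde O_{K/\theta}(m)$ operations. The same holds for $A^\top$.*

For $P\ge0$, this is [1, Theorem 2] with [5, Corollary 1.2] as its subroutine. Changing norms costs factors polynomial in $n$, and checking the residual lets us amplify the success probability. For $P=P^+-P^-$, use Gremban's doubling [8]: solve with $\left(\begin{smallmatrix}P^+&P^-\\P^-&P^+\end{smallmatrix}\right)$ in place of $P$ and right-hand side $(c,0)$, then subtract the two halves.

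### 3.2 Signed Walks

The *weight* of a walk is the product of the entries of $P$ along it, and its *unsigned weight* is the absolute value of this product. If $\rho(|P|)<1$, then $G^S_{ij}$ is the total weight of the walks from $i$ to $j$ inside $S$. We use three consequences.

**(F1)** Suppose that $\|P\|_\infty\le1-1/N$. The walks from any node have total unsigned weight at most $N$, so $\|G^S\|_\infty\le N$. A family of walks from one node, none a prefix of another, has total unsigned weight at most $1$. In particular, $\|G^SP_{S,T}\|_\infty\le1$ when $S\cap T=\emptyset$.

**(F2)** We have $G_{ii}\ge1/2$. Indeed, $G_{ii}=1/(1-r)$, where the total weight $r$ of the first returns to $i$ satisfies $|r|<1$.

**(F3)** Suppose that $P\ge0$ and $\rho(P)\le1-1/N$. Then $G_{jj}\le N$, because $(P^t)_{jj}\le\rho(P)^t$. The walks from $i$ that stop at their first visit to $j$ have total weight $G_{ij}/G_{jj}$. Hence
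$$G_{ij}(Gb)_j\le N(Gb)_i\qquad\text{for all }b\ge0.$$

A system with $\rho(|P|)<1$ and solution $x=Gb$ is *$K$-conditioned*, where $K\ge1$, if
$$|G|\,(|b|+|P||x|)\le K|x|.\tag{1}$$
Write $h=|x|$. By (F2) and $h\le|b|+|P|h$, inequality (1) implies
$$|G|h\le Kh,\qquad |b|+|P|h\le2Kh.\tag{2}$$
The second inequality shows that $x_i=0$ exactly when no walk leads from $i$ to the support of $b$. A graph search finds these nodes, and deleting them changes neither $x$ nor $G$ on the other nodes.

### 3.3 Label Propagation Operator

Let $W$ be the signed weight matrix of a directed or undirected graph without loops, with labeled set $L$ and unlabeled set $U$. Let $D$ be diagonal with $D_{ii}=\sum_j|W_{ij}|$. Assume that every unlabeled node can reach $L$. The label propagation operator is
$$Q=(D_{U,U}-W_{U,U})^{-1}W_{U,L}.$$
The prediction $f=Qy$ solves $f=b+Pf$ with $P=D_{U,U}^{-1}W_{U,U}$ and $b=D_{U,U}^{-1}W_{U,L}\,y$. The *absorption time* is the largest expected number of steps that the unsigned random walk needs to reach $L$.

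## 4 Split-Tree Approximation Framework

We first solve systems that are strictly diagonally dominant and satisfy (1). We then use that solver to compute a diagonal scaling, which reduces the general case to this one.

### 4.1 Regular Systems and Decay in Subsystems

**Definition 4.1.** A system is *$N$-regular* if $N\ge100m$, $\|P\|_\infty\le1-1/N$, and it is $(N/2)$-conditioned.

A regular system remains regular when $N$ increases. A small random perturbation produces regularity. Proofs omitted from the main text are in Appendix B.

**Lemma 4.2.** *Let $0<\sigma\le1/5$ and $\|P\|_\infty\le1+\sigma$. Multiply each nonzero entry of $P$ and $b$ by an independent uniform number from $[1-3\sigma,1-2\sigma]$. With probability at least $1-p$, the resulting system is $N$-regular for $N=100m^3/(\sigma p)$.*

By (2), a node with a large value has little influence on a node with a much smaller value. This may be due entirely to cancellation, so it does not obviously pass to subsystems. The next theorem shows that a weaker form does. If walks nearly cancel, then a subfamily of them can keep a signed weight of only about half their total unsigned weight.

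From now on, $1/\eta$ is the least power of two that is at least $10\log_2N$. Powers with exponent $\eta$ are computed by square roots.

**Theorem 4.3 (Decay in subsystems).** *Consider an $N$-regular system with $h=|x|>0$. For every $S\subseteq V$ and all $i,j$,*
$$|G^S_{ij}|\le2N\min(1,h_i/h_j)^\eta,\qquad |P_{ij}|\le2\min(1,h_i/h_j)^\eta.$$

*Proof.* By (2), $|P_{ij}|\le\min(1,Nh_i/h_j)$. This gives the second bound, since $N^\eta\le2$.

Fix $i\in S$, and let $C=\{k\in V:h_k\ge6Nh_i\}$. Suppose that $C\ne\emptyset$. For $k\in C$, let $t_k$ be the total weight of the walks from $i$ that stop at their first visit to $C$ and end at $k$. Viewing $t$ as a row vector, we have
$$G_{i,C}=t\,G_{C,C},\qquad G_{C,C}=(I-P')^{-1},$$
where $P'$ holds the weights of the first returns to $C$. Now $\|P'\|_\infty\le1$ by (F1), and $\|G_{i,C}\|_1\le1/6$ by (2). Therefore $\|t\|_1\le1/3$.

Let $t^S$ be the contribution to $t$ of the walks inside $S$, and let $a$ be their total unsigned weight. The other walks have total unsigned weight at most $1-a$, so
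$$\|t^S\|_1\le\min\{a,\ \|t\|_1+1-a\}\le2/3.$$
The last step of each walk starts outside $C$. Hence (F1) and (2) give
$$\sum_k|t^S_k|h_k\le N\max_{l\notin C}(|P|h)_l\le6N^3h_i\le N^4h_i.$$
By Hölder's inequality,
$$\sum_k|t_k^S|(h_k/h_i)^\eta\le(2/3)^{1-\eta}N^{4\eta}\le(2/3)^{0.9}\,2^{0.4}<1.\tag{3}$$

Now fix $j\in S$. We prove $|G^S_{ij}|\le N(6Nh_i/h_j)^\eta$ by induction over $i\in S$, in decreasing order of $h_i$. If $h_j<6Nh_i$, this follows from (F1). Otherwise $j\in C$, and
$$G^S_{ij}=\sum_{k\in C\cap S}t^S_kG^S_{kj}.$$
Every $k$ in this sum has $h_k>h_i$, so the induction hypothesis and (3) complete the step. Finally, $(6N)^\eta\le2$ and $|G^S_{ij}|\le N$. ∎

### 4.2 Split Tree

Assume in this subsection that $N\ge100m$ and $\|P\|_\infty\le1-1/N$.

**Definition 4.4.** A pair $(S_1,S_2)$ with union $S$ is a *$\delta$-split* of $S$ if $|G^S_{ij}|\le\delta$ for all $i\in S\setminus S_2$ and $j\in S\setminus S_1$. A *$\delta$-split tree* is a binary tree of sets with root $V$, in which the ordered children of each inner set form a $\delta$-split of it. There is a *$\delta$-hop* from $j$ to $i$ if $|G^T_{ij}|>\delta$ for some $T\subseteq V$.

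A split lets us solve on $S_1$ and then on $S_2$ without returning to $S_1$. Let $c$, $y_1$ and $y_2$ be supported in $S$, $S_1$ and $S_2$, respectively. Define
$$c_2=(c+Py_1)_{S\setminus S_1},\qquad e_1=y_1-G^{S_1}c,\qquad e_2=y_2-G^{S_2}c_2.$$
Then $(c-Ay_1)_S=c_2-A_{S_1,S_1}e_1$, and therefore
$$G^Sc-y_1-y_2=(G^S-G^{S_2})c_2-G^SA_{S_1,S_1}e_1-e_2.\tag{4}$$
Put $u=G^Sc_2$ and $T=S\setminus S_2$. The first term on the right of (4) equals $u_T+G^{S_2}P_{S_2,T}u_T$. By (F1) and the definition of a split,
$$\|(G^S-G^{S_2})c_2\|_\infty\le n\delta\|c_2\|_\infty.\tag{5}$$

We build the tree from *growth queries*. Given $X\subseteq S$ and a threshold $\alpha$, a forward query returns a set $Y$ with $X\subseteq Y\subseteq S$ such that:

- $Y$ contains every $i$ with $\max_{j\in X}|G^S_{ij}|>\alpha$;
- every $i\in Y\setminus X$ has $\max_{j\in X}|G^S_{ij}|>\alpha/N$.

A backward query does the same for $(G^S)^\top$. For $\beta\in(0,1]$, set
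$$\ell=\lceil\log_{4/3}N\rceil,\qquad q=\lceil2\ell/\beta\rceil,\qquad R=(2\ell+4)q.\tag{6}$$

**Theorem 4.5.** *For $\delta\in(0,1)$, a randomized algorithm with access to growth queries builds a $\delta$-split tree with the following properties.*

*(a) Its depth is at most $2\ell$, and its leaves have total volume at most $e^\beta m$.*

*(b) Any node of a leaf can be reached from any other node of that leaf by at most $R$ hops with threshold $\delta N^{-\ell-2}$.*

*All query thresholds lie in $[\delta N^{-\ell-1},\delta]$. The total volume of the queried sets $S$, and all other work, is at most $m\operatorname{poly}(\log(N/p),1/\beta)$.*

### 4.3 Regular Solver and Theoretical Guarantee

Algorithm 1 performs iterative refinement at a decreasing scale $s$. A node retires when its value is far above $s$, and its residual is ignored from then on. There may be more than $n$ rounds, so a round cannot afford to read the whole graph. Theorem 4.3 confines each round to the nodes whose true values are near the current scale.

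**Algorithm 1: RegularSolve$(P,b,N)$**

1. Delete the nodes that cannot reach the support of $b$; their output is $0$. Build a $\delta$-split tree with $\delta=N^{-16\ell-6}$ and $\beta=1$.
2. Set $\hat x=0$ and mark all nodes live. Throughout, maintain $r=b-A\hat x$.
3. While some live node has $r_i\ne0$:
   - (i) Set $s=\max_{i\text{ live}}|r_i|$ and $\tau=N^5s$. Define $\omega_i=\max(1,|\hat x_i|/\tau)^\eta$, evaluated on demand.
   - (ii) Retire every live node with $|\hat x_i|\ge\tau$.
   - (iii) Set $c_i=r_i/s$ at live nodes with $|r_i|\ge s/N^2$, and $c_i=0$ elsewhere.
   - (iv) Compute $y=\text{Apply}(V,c)$.
   - (v) Add $sy_i$ to $\hat x_i$ at every node with $\hat x_i\ne0$ or $|y_i|\ge1/8$.
4. Return $\hat x$.

**Apply$(S,c)$**, for a tree set $S$ at depth $d$, with $\theta_d=N^{-4d-4}$:

1. Obtain $c'$ from $c$ by zeroing the entries with $|c_i|\le\theta_{d+1}\omega_i$. If $c'=0$, return $0$.
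2. If $S$ is a leaf, use Lemma 3.1 to find $z$, supported in $S$, with $\|z-G^Sc'\|_\infty\le\theta_{d+1}$.
3. Otherwise compute $y_1=\text{Apply}(S_1,c'_{S_1})$, then $y_2=\text{Apply}(S_2,(c'+Py_1)_{S\setminus S_1})$, and set $z=y_1+y_2$.
4. Return $z$ after zeroing the entries with $|z_i|\le2\theta_d\omega_i$.

**Theorem 4.6.** *For an $N$-regular system, Algorithm 1 returns $\hat x$ with $|\hat x-x|\le|x|/N$ in $\widetilde O_N(m)$ operations.*

**Corollary 4.7.** *Let $P\ge0$ and $b\ge0$. Given $K$ and $v>0$ with $Pv\le(1-1/K)v$, every entry of $Gb$ can be computed to relative error $\epsilon$ in $\widetilde O_{K/\epsilon}(m)$ operations.*

*Proof.* After conjugation by $\operatorname{diag}(v)$, we have $\|P\|_\infty\le1-1/K$. Since $b+Px=x$, (F3) shows that the system is $nK$-conditioned. Apply Theorem 4.6 with $N=100mK/\epsilon$. ∎

### 4.4 Diagonal Scaling

**Theorem 4.8.** *Let $B\ge0$ have size $m$, with $\rho(B)\le1$ and $\|B\|_\infty\le\Lambda$, where $\Lambda\ge2$. For $\epsilon\in(0,1)$, a vector $v>0$ with $Bv\le(1+\epsilon)v$ can be computed in $\widetilde O_{(\log\Lambda)/\epsilon}(m)$ operations.*

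The proof uses split trees with exponentially small thresholds, which Corollary 4.7 makes affordable. Passing from a set to the leaves of its tree halves the logarithm of a bound on the inverse. Scalings of the leaves then yield a scaling of the whole set.

### 4.5 Algorithm Design and Analysis

**Algorithm 2: SplitTreeSolve$(P,b,\epsilon)$**

1. Set $\sigma=\epsilon/5$. Use Theorem 4.8 to find $v>0$ with $|P|v\le(1+\sigma)v$.
2. Replace $P_{ij}$ by $P_{ij}v_j/v_i$ and $b_i$ by $b_i/v_i$.
3. Perturb this system as in Lemma 4.2, and solve it by Algorithm 1.
4. Multiply coordinate $i$ of the result by $v_i$, and return the vector obtained.

**Theorem 4.9 (Main theorem).** *Let $P$ be a real matrix of size $m$ with $\rho(|P|)\le1$ and $\|P\|_\infty\le\Lambda$, where $\Lambda\ge2$. Let $b\in\mathbb R^n$ and $\epsilon\in(0,1)$. Algorithm 2 takes*
$$m\operatorname{polylog}\!\Big(\frac{m\log\Lambda}{\epsilon p}\Big)$$
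*operations. With probability at least $1-p$, its output satisfies*
$$\hat x=b'+P'\hat x,\qquad \rho(|P'|)<1,$$
*where $P'$ and $b'$ arise from $P$ and $b$ by multiplying each entry by a factor in $[1-\epsilon,1]$.*

*Proof.* The running time follows from Theorem 4.8, Lemma 4.2 and Theorem 4.6. Write the perturbed system in the original coordinates as $\tilde x=\tilde b+\tilde P\tilde x$. Then $\rho(|\tilde P|)<1$. Moreover, $\hat x=\Theta\tilde x$ for a diagonal matrix $\Theta$ with entries in $[1-\sigma,1+\sigma]$. Take $P'=\Theta\tilde P\Theta^{-1}$ and $b'=\Theta\tilde b$. Every factor lies between
$$(1-3\sigma)\frac{1-\sigma}{1+\sigma}\ge1-5\sigma\qquad\text{and}\qquad(1-2\sigma)\frac{1+\sigma}{1-\sigma}\le1.\qquad∎$$

A real matrix $M$ with nonzero diagonal is an H-matrix when $P=I-\operatorname{diag}(M)^{-1}M$ satisfies $\rho(|P|)<1$. Theorem 4.9 therefore covers all such matrices. If $M$ is row diagonally dominant, one can take $\Lambda=2$, and the running time does not depend on the magnitudes of the entries.

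## 5 Applications

### 5.1 Forward Error and Spectral Radius

**Corollary 5.1.** *Suppose that the system in Theorem 4.9 is $K$-conditioned, with $K$ given. Then $\hat x$ with $|\hat x-x|\le\epsilon|x|$ can be computed in $\widetilde O_{K(\log\Lambda)/\epsilon}(m)$ operations. If $P,b\ge0$ and $\rho(P)\le1-\gamma$ for some $\gamma>0$, one can take $K=n/\gamma$.*

*Proof.* Apply Theorem 4.9 with accuracy $\epsilon/(2K)$. Both $x$ and $\hat x$ vanish at the nodes that cannot reach the support of $b$. Let $\mu$ be the largest relative error at the other nodes. The identity $\hat x-x=G(b'-b+(P'-P)\hat x)$ and (1) give $\mu\le\epsilon(1+\mu)/2$, so $\mu\le\epsilon$. The last claim follows from (F3). ∎

**Corollary 5.2.** *Let $B\ge0$ have size $m$ and nonzero entries in $[1/\Lambda,\Lambda]$, where $\Lambda\ge2$. For $\epsilon\in(0,1)$, its spectral radius can be approximated within a factor $1+\epsilon$ in $\widetilde O_{(\log\Lambda)/\epsilon}(m)$ operations.*

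*Proof.* If the graph is acyclic, then $\rho(B)=0$. Otherwise $1/\Lambda\le\rho(B)\le n\Lambda$. For a guess $\mu$ in this range, run the algorithm of Theorem 4.8 on $B/\mu$ with accuracy $\epsilon/3$, up to its time bound. Accept if it returns $v>0$ with $Bv\le(1+\epsilon/3)\mu v$. Acceptance certifies $\rho(B)\le(1+\epsilon/3)\mu$. Rejection implies $\rho(B)>\mu$, unless the randomized algorithm failed. Bisection on $\log\mu$ needs $O(\log(2\log(n\Lambda)/\epsilon))$ guesses. ∎

### 5.2 Signs of Propagated Labels

**Theorem 5.3.** *Consider a signed graph as in Section 3.3, with $m$ nodes and edges in total. Let $y$ be a fixed label vector, let $H$ be a given bound on the absorption time, and let $\epsilon\in(0,1)$.*

*(a) In $\widetilde O_{H/\epsilon}(m)$ operations one can compute $\hat f$ with $|\hat f-Q'y|\le\epsilon|Q'y|$. Here $Q'$ is the operator of a graph obtained by multiplying each arc weight by a factor in $[1-\epsilon,1]$. The two directions of an undirected edge may receive different factors.*

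*(b) Suppose that the graph is undirected and that its weights are fixed numbers multiplied by independent uniform factors from $[1-\sigma,1]$, where $0<\sigma\le1/2$. Suppose that $H$ is valid for all values of the factors. Then $\widetilde O_{H/(\sigma\epsilon)}(m)$ operations give $|\hat f-Qy|\le\epsilon|Qy|$, with probability at least $1-p$ over the weights and the algorithm. In particular, every predicted sign is correct.*

Taking $y$ to be a standard basis vector gives the same guarantees for a column of $Q$.

## 6 Conclusion

We have shown that every walk-summable system can be solved to small componentwise backward error in a nearly linear number of operations. The main ingredient is that decay caused by cancellation survives the deletion of nodes, up to a logarithmic loss in its rate.

The results have three limitations. We count exact arithmetic operations, as does the solver that we import, and we prove no bound on bit complexity. The polylogarithmic factors are large, and we report no experiments. Finally, forward accuracy requires a bound on the componentwise condition number, so we do not determine the exact signs of an arbitrary unperturbed instance in nearly linear time.

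## A Notations

Absolute values of vectors and matrices, and inequalities between them, are entrywise. The spectral radius is $\rho(\cdot)$, the all-ones vector is $\mathbf 1$, and logarithms without a stated base have base two. The restriction $c_S$ and the submatrix $P_{S,T}$ are padded with zeros when needed. For $\omega>0$, put $\|c\|_\omega=\max_i|c_i|/\omega_i$. Matrix norms are the induced norms. The term *walk-summable* comes from [12], where it refers to symmetric models with $\rho(|P|)<1$.

## B Proofs

### B.1 Proof of Lemma 4.2

Let $P$, $b$, $G$ and $x$ refer to the perturbed system. Then $\|P\|_\infty\le(1+\sigma)(1-2\sigma)\le1-\sigma$.

By Cramer's rule, $x_i=F_i/\Delta$ with $\Delta=\det A$, and $F_i$ is affine in each of the at most $m$ random factors. Fix $i$ and a factor $\zeta$, and condition on the other factors. Either $\partial_\zeta F_i=0$, or $F_i=(\zeta-\zeta_0)\partial_\zeta F_i$ for some $\zeta_0$ that does not depend on $\zeta$. The event $|\zeta-\zeta_0|<\sigma p/(2m^2)$ has probability at most $p/m^2$. Hence, with probability at least $1-p$,
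$$|\zeta\,\partial_\zeta F_i|\le\frac{2m^2}{\sigma p}|F_i|\qquad\text{for all }i\text{ and }\zeta.$$

If $\zeta$ multiplies $P_{jk}$, then $|\zeta\partial_\zeta\Delta/\Delta|=|P_{jk}G_{kj}|\le1/\sigma$ and $\zeta\partial_\zeta x_i=G_{ij}P_{jk}x_k$. If $\zeta$ multiplies $b_j$, then $\partial_\zeta\Delta=0$ and $\zeta\partial_\zeta x_i=G_{ij}b_j$. By the quotient rule, each of these terms has absolute value at most $3m^2|x_i|/(\sigma p)$. Summing over $\zeta$ gives (1) with $K=3m^3/(\sigma p)$. ∎

### B.2 Proof of Theorem 4.5

Empty sets are leaves. We describe one step of the construction on a nonempty set $S$, with volumes normalized so that $\operatorname{vol}(S)=1$.

Put $\delta_k=\delta N^{-k}$. Let $\mathcal H_k$ be the digraph on $S$ with an arc from $j$ to $i$ when $|G^S_{ij}|>\delta_k$. Let $\mathcal B_k(Z,r)$ be the set reachable from $Z$ by at most $r$ arcs of $\mathcal H_k$. Let $\widehat{\mathcal B}_k(Z,r)$ be the result of $r$ successive forward queries with threshold $\delta_k$, starting from $Z$. Then
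$$\mathcal B_k(Z,r)\subseteq\widehat{\mathcal B}_k(Z,r)\subseteq\mathcal B_{k+1}(Z,r).\tag{7}$$
The same inclusions hold for backward balls.

If a forward query takes $X$ to $Y$, then $(S\setminus X,Y)$ is a $\delta$-split. If a backward query does, then $(Y,S\setminus X)$ is a $\delta$-split. Among any $q$ successive queries, one is *thin*, meaning that $\operatorname{vol}(Y\setminus X)\le1/q$.

**Classification.** Put $r=(\ell+1)q$. Sample $O(\log(N/p))$ independent pivots from $S$ with probabilities proportional to volume. For each pivot, compute its forward and backward balls of radius $r$ with threshold $\delta_{\ell+1}$. Let $Z$ consist of the nodes that lie in at most half of the backward balls, and let $Z'$ consist of those that lie in at most half of the forward balls.

Suppose that $\operatorname{vol}\mathcal B_{\ell+1}(\{v\},r)>3/4$. Each pivot falls in this ball with probability above $3/4$, and then its computed backward ball contains $v$. By Hoeffding's inequality and a union bound over the construction, we may assume that
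$$\operatorname{vol}\mathcal B_{\ell+1}(\{v\},r)\le3/4\qquad\text{for all }v\in Z,\tag{8}$$
and that the backward version of (8) holds for $Z'$.

**Case 1: $\operatorname{vol}(Z)\ge1/4$ or $\operatorname{vol}(Z')\ge1/4$.** By symmetry, assume the former. Starting from $Z_0=Z$, we maintain a set $Z_k\subseteq Z$ and a computed ball $\widehat{\mathcal B}_k(Z_k,kq)$ of volume at least $1/4$. Extend this ball by $q$ more queries with threshold $\delta_k$.

If the volume stays at most $3/4$, a thin query among these gives a split. Both parts have volume at most $3/4$, and their total volume is at most $1+1/q$. We recurse on both.

Otherwise (7) gives $\operatorname{vol}\mathcal B_{k+1}(Z_k,(k+1)q)>3/4$. For $k\le\ell$, (8) then forces $|Z_k|>1$. Divide $Z_k$ into two halves by cardinality, and compute $\widehat{\mathcal B}_{k+1}(\cdot,(k+1)q)$ for each. The exact ball of a union is the union of the exact balls. So by (7), one of the computed balls has volume above $3/8$, and we take its half as $Z_{k+1}$. Since $n\le2^\ell$, a split is found at some $k\le\ell$.

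**Case 2: otherwise.** The set $C=S\setminus(Z\cup Z')$ has volume above $1/2$. For any $u,v\in C$, some pivot has $u$ in its backward ball and $v$ in its forward ball. Thus $u$ reaches $v$ by at most $2r$ arcs of $\mathcal H_{\ell+2}$.

Make $q$ forward queries from $C$ with threshold $\delta$. A thin one, taking $X$ to $Y$, gives the split $(S\setminus X,Y)$. Next make $q$ backward queries from $C$ inside $Y$, again with threshold $\delta$. A thin one, taking $X'$ to $Y'$, gives the split $(Y',Y\setminus X')$ of $Y$.

Declare $Y'$ a leaf. Each of its nodes reaches $C$, and is reached from $C$, by at most $q$ hops. Since $2r+2q=R$, property (b) holds. We recurse on $S\setminus X$ and $Y\setminus X'$, which avoid $C$ and so have volume below $1/2$. The three parts have total volume at most $1+2/q$.

**Totals.** Each recursive step multiplies the volume of a set by at most $3/4$, so there are at most $\ell$ generations of steps. A step adds at most two to the depth. The leaves have total volume at most $(1+2/q)^\ell m\le e^\beta m$, and hence all tree sets have total volume $O(\ell m)$. Each step makes $\operatorname{poly}(\log(N/p),1/\beta)$ queries. ∎

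### B.3 Proof of Theorem 4.6

After the deletion in step 1, the system is still $N$-regular and $h=|x|>0$.

**Growth queries.** To answer a forward query, draw $O(\log(N/p))$ vectors $\xi$ of independent uniform signs on $X$. Use Lemma 3.1 to compute each $G^S\xi$ to additive error $\alpha/4$. Add $i$ to $X$ if some computed value at $i$ exceeds $3\alpha/4$ in magnitude.

If $|G^S_{ij}|>\alpha$ for some $j\in X$, then flipping $\xi_j$ shows that $|(G^S\xi)_i|>\alpha$ with probability at least $1/2$. Conversely, an added node has $|G^S_{ij}|>\alpha/(2n)$ for some $j\in X$. Backward queries use the transpose. All thresholds are $N^{-O(\ell)}$, so the tree costs $\widetilde O_N(m)$ operations.

**Lemma B.1.** *Let $\tau>0$ and $\nu_i=\min(1,h_i/\tau)^\eta$. Suppose that $\omega\ge\mathbf 1$ and that each $\omega_i$ is within a factor two of $\max(1,h_i/\tau)^\eta$. If $\|c\|_\nu\le N$, then $y=\mathrm{Apply}(V,c)$ satisfies*
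$$\|y-Gc\|_\omega\le3N^{-4},\qquad|y|\le2|Gc|.$$
*Up to a polylogarithmic factor, its cost is*
$$1+|\operatorname{supp}c|+\sum_S\operatorname{vol}(S\cap V_\tau).$$
*Here $S$ ranges over the tree, and $V_\tau=\{i:|\log(h_i/\tau)|\le\Gamma\}$ for some $\Gamma=\Theta(\log^5N)$.*

*Proof.* Both weights $w\in\{\omega,\nu\}$ satisfy $w_j\le4\max(1,h_j/h_i)^\eta w_i$. By Theorem 4.3,
$$\|G^S\|_w\le8nN\le N^2,\qquad\big\|I+|P|\big\|_w\le1+8n\le N.\tag{9}$$
Also, $\|\cdot\|_\omega\le\|\cdot\|_\infty\le\|\cdot\|_\nu$ on vectors.

We prove the following by induction from the leaves. At depth $d$, an input with $\|c\|_\nu\le N^{4d+1}$ gives an output with
$$\|y-G^Sc\|_\omega\le3\theta_d,\qquad|y|\le2|G^Sc|.\tag{10}$$
It suffices to prove $\|z-G^Sc\|_\omega\le\theta_d$, where $z=0$ in the case of an early return. Indeed, step 4 adds an error of at most $2\theta_d$, and every surviving entry exceeds twice its own error.

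By (9), replacing $c$ with $c'$ causes an error of at most $N^2\theta_{d+1}$. This settles early returns and leaves. At an inner set, (10) for the first child gives $\|y_1\|_\nu\le2N^2\|c\|_\nu$. The second input $c_2$ therefore has $\|c_2\|_\nu\le N^{4(d+1)+1}$, as the induction requires. Since $d+1\le2\ell$, our choice of $\delta$ makes (5) at most $\theta_{d+1}$. Now (4) and (9) give
$$\|z-G^Sc\|_\omega\le(N^2+1+3N^3+3)\,\theta_{d+1}\le\theta_d.$$

For the cost, consider a nonzero entry of any trimmed input $c'$ or any output, at a node $i$. Its magnitude lies between $N^{-O(\ell)}\omega_i$ and $N^{O(\ell)}\nu_i$. Since $\omega_i/\nu_i\ge2^{\eta|\log(h_i/\tau)|-1}$, it follows that $|\log(h_i/\tau)|=O(\log^3N)$.

Every leaf on which a system is solved contains such a node. By Theorem 4.3, a hop from $j$ to $i$ with threshold $N^{-O(\ell)}$ implies $\log(h_j/h_i)\le O(\log^3N)$. Since $R=O(\log^2N)$, Theorem 4.5(b) places the entire leaf in $V_\tau$.

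Store all vectors sparsely. Each tree set is called at most once, and forming $Py_1$ costs $O(\operatorname{vol}(\operatorname{supp}y_1))$ operations. Charge the reading of a child's input to its parent. This gives the stated cost. ∎

**Correctness of the main loop.** We show by induction that $s$ at least halves in each round, and that the following invariants hold at the start of each round.

- (I1) For every $i$, either $\hat x_i=0$ or $|\hat x_i-x_i|\le h_i/2$.
- (I2) Every retired node has $|r_i|\le h_i/N^3$.

By (F1), (2) and (I2),
$$|x-\hat x|=|Gr|\le Ns\mathbf 1+h/N^2.$$
So $\hat x_i=0$ implies $h_i<\tau$. Together with (I1), this verifies the hypothesis of Lemma B.1 on $\omega$. It also shows that $h_i\le2\tau$ at every node that is still live after step (ii).

By (I1), $|x-\hat x|\le h$, and so $|r|\le2Nh$ by (2). On the support of $c$ we therefore have $h_i/\tau\ge N^{-9}$ and $\nu_i\ge1/2$. Hence $\|c\|_\nu\le2$, and Lemma B.1 applies. In particular, $\|y\|_\infty\le2N$.

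Put $x'=\hat x+sy$. Its residual is $(r-sc)+sA(Gc-y)$. At a live node $\omega_i=1$, so by (9) this residual has magnitude at most
$$s/N^2+3s/N^3\le2s/N^2.$$
The updates omitted in step (v) are smaller than $s/8$, and they change the residual by at most $s/4$. The next scale is therefore at most $s/2$.

Suppose that node $i$ retired at scale $s_0$. At that time $|r_i|\le s_0$ and $h_i\ge\frac23N^5s_0$. A round at scale $s$ changes its residual by at most $4Ns$. So the residual never exceeds $9Ns_0\le h_i/N^3$ in magnitude. This proves (I2), and the same bound holds for the residual of $x'$. Consequently,
$$|x-x'|\le(2s/N)\mathbf 1+h/N^2.\tag{11}$$

If $\hat x_i$ first becomes nonzero in this round, then $|x'_i|\ge s/8$, and (11) gives $h_i\ge s/10$. If it became nonzero earlier, the same bound holds because the scale was larger then. In both cases the new value is $x_i'$, and (11) gives $|x_i-x'_i|\le(20/N+1/N^2)h_i\le h_i/2$. This proves (I1).

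At termination all live residuals vanish, so (I2) and (2) give $|x-\hat x|\le h/N^2$.

**Running time.** In each round, the node attaining $s$ either retires or satisfies $s/(2N)\le h_i\le2N^5s$. Since $s$ at least halves, there are $O(n\log N)$ rounds. Each node belongs to $V_\tau$ in at most $2\Gamma+1$ rounds. The supports of $c$ and $y$ lie in $V_\tau$, and the tree sets have total volume $O(\ell m)$. All calls to Apply therefore cost $\widetilde O_N(m)$ operations in total.

Keep the live nodes in search trees ordered by $|r_i|$ and by $|\hat x_i|$. In one round, updating $r$ and these trees takes $O(\operatorname{vol}(\operatorname{supp}y))$ tree operations, plus one deletion per retirement. This fits within the same bound. ∎

### B.4 Proof of Theorem 4.8

Put $N=\lceil100m(\log\Lambda)/\epsilon\rceil$. We give a *phase* that turns a vector $v>0$ with $Bv\le\lambda v$, where $1+\epsilon<\lambda\le\Lambda$, into one with $Bv\le\lambda^{5/8}v$. Starting from $v=\mathbf 1$ and $\lambda=\Lambda$, we need $O(\log N)$ phases.

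**Setup.** Conjugate by $\operatorname{diag}(v)$, so that $\|B\|_\infty\le\lambda$. Put $z=\lambda^{1/8}$ and $B_a=B/z^a$ for $a\in\{1,5,9\}$. Let $G_a^S$ be the inverse of $(I-B_a)_{S,S}$. Since $z\ge1+\epsilon/16$, we have
$$\rho(B_a)\le1-1/N,\qquad\|B_9\|_\infty\le1-1/N.$$
Thus (F3) applies to all principal submatrices of the three matrices. The $B_5$-weight of a walk is the geometric mean of its $B_1$-weight and its $B_9$-weight.

Let $J=\lceil\log N\rceil$ and $\beta=1/J$. Take $\ell$ and $R$ from (6), and put $K=N^{100R\ell}$. We construct a recursive procedure $\text{Scale}(S,k)$ with the following specification:

> If $\|G_1^S\|_\infty\le N^{2^k}$, it returns $v>0$ on $S$ with $(B_5)_{S,S}\,v\le(1-\frac1{3K})v$.

By loop erasure, every walk is a self-avoiding path with a closed walk inserted at each node. Hence (F3) gives $\|G_1^V\|_\infty\le n(N\Lambda)^n\le N^{2^J}$. The call $\text{Scale}(V,J)$ therefore completes the phase.

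**Reduction to a coarse vector.** Write $G=G_5^S$ for the rest of this proof, and restrict all matrices to $S$. It suffices to find $\hat u>0$ with
$$G\hat u\le K\hat u.\tag{12}$$
Indeed, $B'=\operatorname{diag}(\hat u)^{-1}B_5\operatorname{diag}(\hat u)$ then satisfies $\|(I-B')^{-1}\|_\infty\le K$. Lemma 3.1 gives $w$ with $\frac12\mathbf 1\le(I-B')w\le\frac32\mathbf 1$. It follows that $0<w\le\frac32K\mathbf 1$ and $B'w\le(1-\frac1{3K})w$. We return $\operatorname{diag}(\hat u)w$.

Put $g=\lfloor2^k/(4R)\rfloor$. If $g<8\ell$, then $2^k<32R\ell$, and $\hat u=\mathbf 1$ satisfies (12). Assume from now on that $g\ge8\ell$.

**Recursion on the leaves.** Build a $\delta$-split tree for $(B_9)_{S,S}$ with $\delta=N^{-g}$. To answer a growth query on $X\subseteq T$, compute $G_9^T\mathbf 1_X$ within a factor two by Corollary 4.7, and add the nodes whose computed value exceeds $\alpha/2$.

For backward queries we also need a scaling of the transpose. Choose $B''=B_9/(1-\frac1{2N})$, which has $\|B''\|_\infty\le1-\frac1{2N}$. Lemma 3.1 gives $w$ with $(I-B'')^\top w\ge\frac12\mathbf 1$. Then $w>0$ and $B_9^\top w\le(1-\frac1{2N})w$. This inequality passes to principal submatrices, so Corollary 4.7 answers backward queries too. The cost of a query does not depend on its threshold.

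Let $i$ and $j$ lie in a leaf $T$. A hop for $B_9$ gives the same lower bound on the corresponding entry of $G_1^S$. By (F3), $(G_1^S)_{ab}(G_1^S)_{bc}\le N(G_1^S)_{ac}$. Theorem 4.5(b) therefore gives
$$(G_1^S)_{ji}\ge N^{-R(g+\ell+3)},\qquad\text{while}\qquad(G_1^S)_{ij}(G_1^S)_{ji}\le N^2.$$
Consequently,
$$\|G_1^T\|_\infty\le N^{3+R(g+\ell+3)}\le N^{2Rg}\le N^{2^{k-1}}.$$
We call $\text{Scale}(T,k-1)$ for every nonempty leaf $T$. Afterwards, Corollary 4.7 lets us apply $G_5^T$ to nonnegative vectors with entrywise relative error $1/N$.

**Covered walks.** For $a\in\{5,9\}$, define $M_a^T=G_a^T$ at a leaf. At an inner set $T$ with children $T_1,T_2$, define
$$M_a^Tc=y_1+M_a^{T_2}(c+B_ay_1)_{T\setminus T_1},\qquad\text{where }y_1=M_a^{T_1}c.\tag{13}$$
By induction, $M_a^T$ sums the $B_a$-weights of a family of walks inside $T$ that does not depend on $a$. The family contains all walks of length zero. No walk is counted twice, because (13) decomposes a walk at its last visit to $T\setminus T_1$, if it has one. In particular, $0\le M_a^T\le G_a^T$. Call the walks in the family of the root *covered*, and write $M_a=M_a^S$.

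Let $E_T=\|G_9^T-M_9^T\|_\infty$. It vanishes at the leaves. By (4), (5) and (F1),
$$E_T\le n(1+N)\delta+2NE_{T_1}+E_{T_2}.$$
The depth is at most $2\ell$, so $E_S\le N^{4\ell}\delta\le N^{-g/2}$. Thus the uncovered walks from any node have total $B_9$-weight at most $N^{-g/2}$.

**The coarse vector.** Put $t=20R$, $u_0=0$, and $u_{a+1}=M_5(\mathbf 1+B_5u_a)$. Then
$$u_t=\sum_{a<t}(M_5B_5)^aM_5\mathbf 1.$$
Parse a walk by repeatedly removing its shortest uncovered prefix. Each removed prefix is a covered walk followed by one step. If there are fewer than $t$ removals, the remainder is covered, and the walk is counted in $u_t$.

The other walks from a given node begin with $t$ consecutive uncovered walks. Their total $B_9$-weight is at most $N^{1-tg/2}=N^{1-10Rg}$. Their total $B_1$-weight is at most $N^{2^k}\le N^{8Rg}$. By the Cauchy–Schwarz inequality, their total $B_5$-weight is at most $N^{-1/2}\le1/2$. Since $G\mathbf 1\ge\mathbf 1$, we obtain $u_t\ge\frac12G\mathbf 1$.

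In the other direction, (F3) gives $G(G\mathbf 1)\le N^2G\mathbf 1$. Together with $M_5\le G$ and $\mathbf 1+B_5G\mathbf 1=G\mathbf 1$, induction gives $u_t\le N^{2t}G\mathbf 1$.

An evaluation of $M_5$ by (13) makes at most $3m$ leaf solves and involves no subtraction. Its result is therefore accurate within a factor two in every entry. The computed vector $\hat u$ is then within a factor $2^t$ of $u_t$, and
$$G\hat u\le2^tN^{2t+2}G\mathbf 1\le2^{2t+1}N^{2t+2}\hat u\le N^{4t}\hat u\le K\hat u.$$
This is (12).

**Running time.** The numbers $R$, $t$ and $\log K$ are polylogarithmic in $N$, and the thresholds are obtained by repeated squaring. Apart from its recursive calls, Scale therefore takes time nearly linear in the size of its submatrix. By Theorem 4.5(a), the total size grows by at most $e^{1/J}$ per level of recursion. There are at most $J+1$ levels, so each has total size at most $em$. A phase thus costs $\widetilde O_N(m)$ operations. ∎

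### B.5 Proof of Theorem 5.3

**(a)** Apply Theorem 4.9 to the system of Section 3.3 with $\Lambda=2$ and accuracy $\epsilon'=\epsilon/(2H)$. Extend its output $\hat f$ by $y$ on $L$. For $j\in U$, let $\phi_{ij}$ be the factor applied to $P_{ij}$. For $j\in L$, let $\phi_{ij}$ be the factor applied to $b_i$. Then
$$D_{ii}\hat f_i=\sum_j\phi_{ij}W_{ij}\hat f_j\qquad(i\in U).$$

Let $\gamma_i$ be the expected product of the factors along the unsigned random walk from $i$ to $L$, with $\gamma=1$ on $L$. Then $1-\epsilon'H\le\gamma_i\le1$. Put $W'_{ij}=\phi_{ij}\gamma_jW_{ij}$ for $i\in U$, and note that $\phi_{ij}\gamma_j\in[1-\epsilon,1]$. Conditioning on the first step gives $\sum_j|W'_{ij}|=\gamma_iD_{ii}$. Hence the vector $(\hat f_i/\gamma_i)_i$ solves the propagation equations for $W'$. That is, $\hat f_i=\gamma_i(Q'y)_i$ for every $i\in U$.

**(b)** By Corollary 5.1, it suffices to show that the system is $\operatorname{poly}(mH/(\sigma p))$-conditioned with probability at least $1-p/2$.

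Extend $f=Qy$ by $y$ on $L$. Fix $i\in U$, and let $u$ be column $i$ of $(D_{U,U}-W_{U,U})^{-1}$, extended by zero. For an edge $e=\{j,k\}$ with a fixed orientation, put $w_e=|W_{jk}|$ and $\nabla_ef=f_j-\operatorname{sgn}(W_{jk})f_k$. Differentiating the propagation equations gives
$$\partial f_i/\partial w_e=-\nabla_eu\,\nabla_ef.$$

By the forest formulas [16, Theorems 4.2 and 4.3], $f_i$ is a ratio of polynomials that are affine in each $w_e$, and the denominator has nonnegative coefficients. The argument of B.1 therefore gives, with probability at least $1-p/2$,
$$w_e|\nabla_eu\,\nabla_ef|\le K_0|f_i|\quad\text{for all }i\text{ and }e,\qquad\text{where }K_0=1+\frac{4m^2}{\sigma p}.$$

The product $\pi_j=u_jf_j$ vanishes on $L$. Direct expansion shows that, for $a\in U$,
$$((D-|W|)\pi)_a=f_i\,\mathbb I(a=i)-\sum_{e\ni a}w_e\nabla_eu\,\nabla_ef.$$
The right-hand side has $\ell_1$-norm at most $(1+2mK_0)|f_i|$. By symmetry, $D_{jj}$ times the $(j,a)$ entry of $(D_{U,U}-|W_{U,U}|)^{-1}$ is the expected number of visits to $j$ from $a$ before absorption. This is at most $H$. Thus
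$$D_{jj}|\pi_j|\le K_1|f_i|\quad\text{for all }j,\qquad\text{where }K_1=H(1+2mK_0).$$

For $e=\{j,k\}$, consider the two numbers $w_eu_jf_k$ and $w_eu_kf_j$. Their sum has magnitude $w_e|\pi_j+\pi_k-\nabla_eu\nabla_ef|\le3K_1|f_i|$. Their product has magnitude $w_e^2|\pi_j\pi_k|\le K_1^2f_i^2$. Each of them therefore has magnitude at most $4K_1|f_i|$.

Since $G_{ij}=u_jD_{jj}$, coordinate $i$ of the left-hand side of (1) is at most
$$\sum_{j,k}|W_{jk}u_jf_k|\le8mK_1|f_i|.$$
This is the required bound. ∎
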